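\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\biboptions{numbers,sort,compress}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\vspace*{2mm}}
\newcommand{\T}{{\rm T}}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{{\bf i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\begin{frontmatter}
\title{Sharp bounds on the rounds of black-box spatial solves for A-stable multistep discretizations of a non-autonomous parabolic optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the spatial operator is constant in time, parallel-in-time preconditioners solve the Crank--Nicolson discretization of a parabolic optimal control problem, to a fixed accuracy, in a bounded number of rounds of simultaneous spatial solves. This paper determines the worst-case number of rounds when the operator is symmetric, positive semi-definite and time-dependent, for every A-stable linear multistep scheme. Let there be $N$ steps of size $\tau=T/N$, let $\gamma\le T^2$ be the regularization parameter, put $M=\sqrt\gamma/\tau$, and let $\kappa\le\infty$ bound the contrast of the operator in time. The number of rounds is of order $\min\{\sqrt\kappa,\D\}$, where $\D$ is, apart from being at least one, $\sqrt{MN}$, $M$ or $M^{1-1/(2s)}$, according to how the boundary locus of the scheme meets the imaginary axis. This gives $\sqrt{MN}$ for Crank--Nicolson, $M^{3/4}$ for BDF2 and $M^{1/2}$ for backward Euler. A splitting of the matching-Schur-complement factors attains the bound, with a factor $\log(2/\epsilon)$ for accuracy $\epsilon$. The lower bound holds at a small constant accuracy for all randomized algorithms that access the spatial matrices only through matrix functions applied to vectors, provided that the spatial dimension exceeds a polynomial in $N$ and the number of processors. For the three schemes named above, it remains valid when solves with arbitrary time averages of the matrices are allowed. In this model, for fixed $\gamma$ and unrestricted contrast, time parallelism reduces the number of rounds for Crank--Nicolson by at most a constant factor.
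\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
We are concerned with the tracking problem
\begin{equation}\label{ocp}
\min_{y,u}\ \frac12\|y-g\|_{L^2(\Omega\times(0,T))}^2+\frac\gamma2\|u\|_{L^2(\Omega\times(0,T))}^2,
\end{equation}
in which the state $y$ and the control $u$ are linked by
\begin{equation*}
\begin{cases}
y_t-\nabla\cdot(a(x,t)\nabla y)=f+u&\text{in }\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=0&\text{in }\Omega.
\end{cases}
\end{equation*}
The functions $f,g$ are given and the coefficient $a\ge0$ may depend on time. Throughout the paper, $0<\gamma\le T^2$.

Take $N$ time steps of size $\tau=T/N$. After discretization in space, the diffusion operator at step $n$ becomes a symmetric positive semi-definite matrix $L_n\in\R^{J\times J}$. We admit arbitrary matrices of this kind. They are said to have \emph{contrast at most} $\kappa\in[1,\infty]$ if they come with a reference matrix $L_0$ such that
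\begin{equation}\label{contrast}
O\preceq L_0\preceq L_n\preceq\kappa L_0,\qquad n=1,\dots,N.
\end{equation}
Here $\preceq$ is the semi-definite order, and the last inequality is dropped if $\kappa=\infty$.

In time we use a linear $k$-step scheme. It is described by coprime real polynomials $\beta_1,\beta_2$ of degree at most $k$, with quotient $\delta=\beta_1/\beta_2$. We assume consistency and A-stability:
\begin{equation}\label{astable}
\begin{gathered}
\beta_1(1)=0,\qquad-\beta_1'(1)=\beta_2(1)=1,\\
\beta_2(\zeta)\ne0\quad\text{and}\quad\re\delta(\zeta)>0\qquad\text{for }|\zeta|<1.
\end{gathered}
\end{equation}
Backward Euler has $\delta=1-\zeta$, the two-step backward differentiation formula (BDF2) has $\delta=\frac32-2\zeta+\frac12\zeta^2$, and Crank--Nicolson has $\beta_1=1-\zeta$, $\beta_2=\frac12(1+\zeta)$. Let $S$ be the $N\times N$ lower shift matrix, $B_i=\beta_i(S)\otimes I_J$ and ${\bf L}={\rm blockdiag}(L_1,\dots,L_N)$. In one-leg form, the discrete state equation is $B_1x+\tau{\bf L}B_2x=\tau(f+u)$. As in the symmetrization of Lin and Wu \cite{LW}, we take $y=B_2x$ as the unknown and arrive at
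\begin{equation}\label{docp}
\begin{gathered}
\min_{y,u\in\R^{NJ}}\ \|y-g\|^2+\gamma\|u\|^2\quad\text{subject to}\quad Gy=\tau(f+u),\\
G=\delta(S)\otimes I_J+\tau{\bf L},
\end{gathered}
\end{equation}
with the Euclidean norm. Put
\[
\mu=\frac{\tau}{\sqrt\gamma},\qquad M=\frac1\mu\le N.
\]
The solution of \eqref{docp} is $y=g-G^\T p$, $\sqrt\gamma\,u=\mu p$, where $p$ solves the Schur complement system
\begin{equation}\label{schur}
{\bf K}p=Gg-\tau f,\qquad{\bf K}=\mu^2I+GG^\T.
\end{equation}

The matching-Schur-complement (MSC) preconditioner of Pearson and Wathen \cite{PW} is ${\bf R}{\bf R}^\T$ with ${\bf R}=\mu I+G$. It places the spectrum in $[\frac12,1]$, but inverting ${\bf R}$ by substitution takes $N$ consecutive spatial solves. For Crank--Nicolson with $L_1=\dots=L_N$, Lin and Wu \cite{LW} replaced ${\bf R}$ by a block $\alpha$-circulant matrix, whose $N$ spatial solves are independent, and proved that the spectrum stays in $[\frac38,\frac32]$. A fixed accuracy is then reached in a bounded number of \emph{rounds} of simultaneous solves. Other parallel-in-time (PinT) preconditioners for constant operators appear in \cite{WZ,BSM} and, for Crank--Nicolson, in the recent work of Fung and Hon \cite{FH}.

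A time-dependent operator destroys the Kronecker structure behind these methods. The customary remedy is to build the preconditioner from a time average of the $L_n$ \cite{GH,GLWYZ}. For the backward Euler state equation, Neum\"uller and Smears \cite{NS} proved convergence of a PinT solver at a rate that depends on the contrast but not on $N$. On the negative side, there are logarithmic lower bounds from data dependence \cite{Wo}, and lower bounds on the convergence factors of particular iterations, such as those of \cite{So} for parareal \cite{LMT} and MGRIT \cite{FFKMS}. For quantum algorithms, Hamiltonian evolution cannot in general be accelerated by parallel queries \cite{CCHLLS}. These results leave open how many rounds \eqref{docp} requires, and whether the answer depends on the time-stepping scheme.

We answer both questions for algorithms that treat the spatial solver as a black box. Every scheme satisfying \eqref{astable} belongs to exactly one of the three types in Table \ref{tab}. For type III, the function $\theta\mapsto\re\delta(e^{\ii\theta})$ is analytic, nonnegative and not identically zero, and $2s$ denotes the highest order of its zeros. With $\D$ from the table, put
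\begin{equation}\label{Dk}
\D_\kappa=\min\{\sqrt\kappa,\D\}\in[1,N].
\end{equation}

\begin{table}[ht]
\centering\small
\caption{The three types of A-stable multistep schemes.}\label{tab}
\begin{tabular}{cp{4.3cm}lp{3.6cm}}
\toprule
Type&$\delta$ on the unit circle&$\D$&Examples\\
\midrule
I&has a pole&$\max\{1,\sqrt{MN}\}$&Crank--Nicolson\\[1mm]
II&has no pole and takes a nonzero imaginary value&$\max\{1,M\}$&$\delta=1-\frac32\zeta+\zeta^2-\frac12\zeta^3$\\[1mm]
III&has no pole and takes no nonzero imaginary value&$\max\{1,M^{1-\frac1{2s}}\}$&backward Euler ($s=1$), BDF2 ($s=2$)\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item For every A-stable scheme, \eqref{docp} is solved to accuracy $\epsilon$ in $O(\D_\kappa\log(2/\epsilon))$ rounds of $O(N)$ products or shifted solves (Theorem \ref{thm:upper}).
\item For every A-stable scheme, any randomized black-box algorithm with $P$ queries per round needs $\Omega(\D_\kappa)$ rounds in the worst case to reach a small constant accuracy, once $J$ exceeds a constant multiple of $PN^4$ (Theorem \ref{thm:lower}).
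\item For Crank--Nicolson, backward Euler and BDF2, among others, the same lower bound holds when the algorithm may also solve with arbitrary real linear combinations of the $L_n$ (Theorem \ref{thm:avg}).
\end{enumerate}
For fixed $\gamma$ and $\kappa=\infty$, these three schemes therefore need about $N$, $N^{1/2}$ and $N^{3/4}$ rounds, respectively. The hard instances are general symmetric matrices that vary rapidly in time. For a narrower class of methods, we also exhibit the obstruction for the Crank--Nicolson state equation on a finite difference grid.

Several ingredients are borrowed. The inner iteration is the Peaceman--Rachford method \cite{PR,LM}. Its square-root rate is known for strongly monotone cocoercive operators \cite{Gi} and for splittings with a reference medium \cite{EM}. Randomly rotated chains are a standard source of oracle lower bounds \cite{Ne,WS}, and high multiplicities are used against matrix-vector queries in \cite{CDLLN}. Fitting a time-varying operator to a prescribed trajectory is familiar from robust control \cite{MT,Sh}. The cancellation that defeats time averaging is that of an Aharonov--Bohm cage \cite{VMD}. The main new step is the construction of long chains out of self-adjoint dissipative steps, with a length that matches the upper bound for each scheme.

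Section \ref{sec:solver} sets up the computational model and the solver, and Section \ref{sec:upper} analyzes its convergence. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:grid} contains the finite difference example, and Section \ref{sec:end} concludes.

\section{The Computational Model and the Proposed PinT Solver}\label{sec:solver}
In what follows, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and depend only on the scheme. Arithmetic is exact.

\begin{definition}\label{def:model}
An algorithm is given the scheme, the numbers $N,J,T,\gamma,\kappa$ and the vectors $f,g$. It learns about the matrices only through \emph{queries}. A query names an index $0\le n\le N$, a function $\varphi:\R\to\R$ and a vector $w\in\R^J$, and returns $\varphi(L_n)w$. An \emph{averaged query} names real numbers $c_0,\dots,c_N$ instead of $n$, and returns $\varphi(\sum_nc_nL_n)w$.

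An algorithm of \emph{width} $P$ submits at most $P$ queries at once in each \emph{round}. Between rounds it may perform any measurable, possibly randomized, computation. It is \emph{$\epsilon$-accurate} if, for all $f,g$ and all matrices satisfying \eqref{contrast}, its output $(\hat y,\hat u)$ and the solution $(y,u)$ of \eqref{docp} satisfy
\begin{equation}\label{acc}
\E\big(\|\hat y-y\|^2+\gamma\|\hat u-u\|^2\big)\le\epsilon^2\big(\|g\|^2+\gamma\|f\|^2\big).
\end{equation}
\end{definition}

Products, shifted solves and exponentials are queries, and a complex-shifted solve counts as four real ones. Fourier transforms in time, inner products and communication are free. Hence the model contains parareal, MGRIT and ParaDiag with any Krylov acceleration, as long as their propagators and preconditioners are composed of functions of the $L_n$, or of their averages when averaged queries are allowed.

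We first express \eqref{docp} through the MSC factor. For $\varrho<1$ the Toeplitz matrix $\delta(\varrho S)$ has a symbol with positive real part. Letting $\varrho\to1$ gives $G+G^\T\succeq O$. Consequently
\begin{equation*}
{\bf F}=\mu{\bf R}^{-1}\qquad\text{and}\qquad{\bf C}=2{\bf F}-I=(\mu I-G)(\mu I+G)^{-1}
\end{equation*}
have norm at most one. Put $v=y+\sqrt\gamma(f+u)$ and $d_\pm=g\pm\sqrt\gamma f$. The constraint in \eqref{docp} is equivalent to $y-\sqrt\gamma(f+u)={\bf C}v$, and the cost equals $\frac12\|v-d_+\|^2+\frac12\|{\bf C}v-d_-\|^2$. The optimal $v$ therefore solves
\begin{equation}\label{normal}
(I+{\bf C}^\T{\bf C})v=d_++{\bf C}^\T d_-.
\end{equation}
The map $\mathcal P:d=(d_+,d_-)\mapsto(v,{\bf C}v)$ is the orthogonal projection onto the graph of ${\bf C}$. Condition \eqref{acc} says exactly that $\mathcal Pd$ is computed with root-mean-square error at most $\epsilon\|d\|$.

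To apply ${\bf F}$ in parallel, we split ${\bf R}={\bf X}+{\bf Y}$ into a temporal and a spatial part and choose a positive definite matrix ${\bf Q}$, as follows.
\begin{itemize}
\item[(a)] If $\D\le\sqrt\kappa$, take
\[
{\bf X}=(\mu I_N+\delta(S))\otimes I_J,\qquad{\bf Y}=\tau{\bf L},\qquad{\bf Q}=\mu\D I.
\]
\item[(b)] If $\D>\sqrt\kappa$, take
\[
{\bf X}=\delta(S)\otimes I_J,\qquad{\bf Y}=\mu I+\tau{\bf L},\qquad{\bf Q}=\sqrt\kappa\,I_N\otimes(\mu I_J+\tau L_0).
\]
\end{itemize}
In both cases ${\bf Q}\succeq\mu\D_\kappa I$. Define
\[
{\bf T}_X=2({\bf Q}+{\bf X})^{-1}{\bf Q}-I,\qquad{\bf T}_Y=2({\bf Q}+{\bf Y})^{-1}{\bf Q}-I.
\]
The Peaceman--Rachford step for ${\bf R}y=\mu v$ is
\begin{equation}\label{pr}
z\ \longleftarrow\ {\bf T}_X({\bf T}_Yz+\mu{\bf Q}^{-1}v)+\mu{\bf Q}^{-1}v.
\end{equation}
If $y={\bf F}v$ and $z=y+{\bf Q}^{-1}{\bf Y}y$, then the vector in parentheses is $y+{\bf Q}^{-1}{\bf X}y$, and ${\bf T}_X$ maps it to $y-{\bf Q}^{-1}{\bf X}y$. So this $z$ is a fixed point. We denote it by ${\bf Z}v$ and note that
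\begin{equation}\label{output}
{\bf C}v=(I+{\bf T}_Y){\bf Z}v-v.
\end{equation}

Let $\Phi(z;v)$ be the result of $k_0$ steps \eqref{pr} started at $z$. Reversing the order of the time steps turns ${\bf R}^\T$ into a matrix of the same form as ${\bf R}$, and we mark the corresponding objects with a prime. The proposed solver is a Richardson iteration for \eqref{normal} with warm-started inner iterations. Beginning with $v=z=z'=0$, it repeats
\begin{equation}\label{solver}
\begin{cases}
z\leftarrow\Phi(z;v),\quad w\leftarrow d_--\big[(I+{\bf T}_Y)z-v\big],&\text{step (i)},\\
z'\leftarrow\Phi'(z';w),&\text{step (ii)},\\
v\leftarrow v+\frac23\big(d_+-v+(I+{\bf T}'_Y)z'-w\big),&\text{step (iii)},
\end{cases}
\end{equation}
and finally returns $(v,(I+{\bf T}_Y)z-v)$ as its approximation of $\mathcal Pd$.

The matrices ${\bf T}_Y$ and ${\bf Q}^{-1}$ are block diagonal. In case (a), ${\bf T}_X$ is a scalar convolution in time and needs no query. In case (b), ${\bf T}_X$ involves only the constant matrix $L_0$. There we proceed as in \cite{LW} and replace $S$ by the $\alpha$-circulant matrix $S_\alpha=S+\alpha e_1e_N^\T$ with $0<\alpha<1$, so that ${\bf T}_X$ decouples into $N$ complex-shifted solves. One step \eqref{pr} thus costs $O(1)$ rounds of $O(N)$ products or shifted solves.

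\section{Convergence of the Solver and the Upper Bound}\label{sec:upper}
We first locate the values of $\mu+\delta$, then estimate the inner iteration, and then the outer one.

\begin{lemma}\label{lem:symbol}
For $|\zeta|\le e^{-1/N}$, the number $\lambda=\mu+\delta(\zeta)$ satisfies $\re\lambda\ge\mu$ and $|\lambda|^2\le C\mu\D^2\re\lambda$.
\end{lemma}
\begin{proof}
The first inequality is \eqref{astable}. Since $\mu^2\le\mu\D^2\re\lambda$, the second follows from $|\delta|^2\le C\mu\D^2\re\lambda$.

{\bf Type I.} Harnack's inequality for the positive harmonic function $\re(1/\delta)$ gives $\re(1/\delta(\zeta))\ge c/N$. Thus $|\delta|^2\le CN\re\delta$, and $N\le\mu\D^2$.

{\bf Type II.} Here $|\delta|^2\le C\le CM\re\lambda$, and $M\le\mu\D^2$.

{\bf Type III.} Every zero of $\re\delta$ on the unit circle is a zero of $\delta$ and has order at most $2s$. Hence $|\delta|^{2s}\le C\re\delta$ on the circle. For $t\ge0$ we have $t\le\mu^{1/s-1}(\mu+t^s)$, as one sees by distinguishing $t\le\mu^{1/s}$ from $t>\mu^{1/s}$. Taking $t=|\delta|^2$ and using $\mu^{1/s-1}\le\mu\D^2$ proves the assertion on the circle. The assertion says that $\lambda$ lies in a fixed closed disc, so the maximum principle extends it to $|\zeta|\le1$.
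\end{proof}

Let ${\bf E}={\rm diag}(e^{-n/N})_{n=1}^N\otimes I_J$ and $\|z\|_*=(\mu\D_\kappa)^{-1/2}\|{\bf E}{\bf Q}^{1/2}z\|$. From ${\bf Q}\succeq\mu\D_\kappa I$ we get
\begin{equation}\label{norms}
\|z\|\le e\|z\|_*,\qquad\|\mu{\bf Q}^{-1}v\|_*\le\|v\|/\D_\kappa.
\end{equation}

\begin{lemma}\label{lem:inner}
We have $\|{\bf T}_X\|_*\le1$, $\|{\bf T}_Y\|_*\le1$ and $\|{\bf T}_X{\bf T}_Y\|_*\le1-c/\D_\kappa$. Moreover, $\|{\bf Z}v\|_*\le C_1\|v\|$ with $C_1$ depending only on the scheme.
\end{lemma}
\begin{proof}
If $\psi$ is analytic in the unit disc, conjugation by ${\rm diag}(e^{-n/N})$ turns $\psi(S)$ into the Toeplitz matrix $\psi(e^{-1/N}S)$. Its norm is at most the maximum of $|\psi|$ on $|\zeta|=e^{-1/N}$. Also, ${\bf Q}^{1/2}{\bf T}_Y{\bf Q}^{-1/2}$ commutes with ${\bf E}$ and equals $(I-\tilde{\bf Y})(I+\tilde{\bf Y})^{-1}$, where $\tilde{\bf Y}={\bf Q}^{-1/2}{\bf Y}{\bf Q}^{-1/2}\succeq O$. Therefore $\|{\bf T}_Y\|_*\le1$.

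In case (a), the symbol of ${\bf T}_X$ is $\psi=(\mu\D-\lambda)/(\mu\D+\lambda)$. By Lemma \ref{lem:symbol},
\[
1-|\psi|^2=\frac{4\mu\D\re\lambda}{|\mu\D+\lambda|^2}\ge\frac{2\mu\D\re\lambda}{\mu^2\D^2+|\lambda|^2}\ge\frac{2}{(1+C)\D}.
\]
In case (b), diagonalizing $L_0$ decomposes ${\bf T}_X$ into the matrices $\psi_q(S)$, where $\psi_q=(q-\delta)/(q+\delta)$ and $q>0$ is an eigenvalue of ${\bf Q}$. As $|\psi_q|\le1$, we obtain $\|{\bf T}_X\|_*\le1$. By \eqref{contrast} the spectrum of $\tilde{\bf Y}$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, so $\|{\bf T}_Y\|_*\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Finally, the fixed point equation and \eqref{norms} yield $(c/\D_\kappa)\|{\bf Z}v\|_*\le2\|v\|/\D_\kappa$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the scheme satisfy \eqref{astable}, and let $0<\gamma\le T^2$, $1\le\kappa\le\infty$ and $0<\epsilon<1$. For all $N$ and $J$, the solver \eqref{solver} with suitable parameters is a deterministic $\epsilon$-accurate algorithm that uses at most
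\[
C\,\D_\kappa\log(2/\epsilon)
\]
rounds. Each round consists of $O(N)$ products or shifted solves with $L_0,\dots,L_N$.
\end{theorem}
\begin{proof}
Suppose first that ${\bf T}_X$ is applied exactly. By Lemma \ref{lem:inner}, for any fixed $\eta>0$ there is $k_0\le C(\eta)\D_\kappa$ such that
\[
\Phi(z;v)={\bf Z}v+\Theta(z-{\bf Z}v),\qquad\Theta=({\bf T}_X{\bf T}_Y)^{k_0},\qquad\|\Theta\|_*\le\eta,
\]
and likewise for $\Phi'$. If $v^*$ solves \eqref{normal}, then \eqref{output} shows that the triple $(v^*,{\bf Z}v^*,{\bf Z}'(d_--{\bf C}v^*))$ is a fixed point of \eqref{solver}. Measure the deviation $(e_v,e_z,e_{z'})$ from it in the norm
\[
\|e_v\|+\frac{1}{24C_1}\big(\|e_z\|_*+\|e_{z'}\|_*'\big).
\]
If $\Theta$ and $\Theta'$ were zero, one pass of \eqref{solver} would map the deviation to
\[
\big((\tfrac13I-\tfrac23{\bf C}^\T{\bf C})e_v,\ {\bf Z}e_v,\ -{\bf Z}'{\bf C}e_v\big).
\]
This map has norm at most $\frac13+\frac2{24}=\frac5{12}$. By Lemma \ref{lem:inner} and \eqref{norms}, the terms containing $\Theta$ or $\Theta'$ add at most $C\eta$. We fix $\eta$ so that the total is at most $\frac12$. The initial deviation is at most $C\|d\|$, and the error of the output is at most $C$ times the final deviation. So $O(\log(2/\epsilon))$ passes give an error of at most $\frac\epsilon2\|d\|$.

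It remains to account for $S_\alpha$ in case (b). Let $\psi_{q,i}$ be the Taylor coefficients of $\psi_q$, extended by zero for $i<0$. Then
\[
\psi_q(S_\alpha)=\sum_{j\ge0}\alpha^j\,[\psi_{q,n-m+jN}]_{n,m=1}^N.
\]
Each matrix in the sum is a submatrix of an infinite Toeplitz matrix of norm at most one, and the term $j=0$ is $\psi_q(S)$. The replacement thus changes ${\bf T}_X$ by at most $e\alpha/(1-\alpha)$ in $\|\cdot\|_*$. The algorithm is a composition of linear maps whose number and norms are bounded independently of $J$ and the $L_n$. Hence $\alpha$ can be fixed in advance so that the output changes by at most $\frac\epsilon2\|d\|$.
\end{proof}

\section{Lower Bounds and Optimality of the Solver}\label{sec:lower}
The argument has three steps. We show that any solver for \eqref{docp} can be used to apply ${\bf F}$. We then show that applying ${\bf F}$ takes many rounds whenever ${\bf F}$ carries a signal across many layers while each query crosses at most two. Finally we construct such instances.

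\begin{lemma}\label{lem:reduce}
Let $\epsilon\le\frac14$ and $i_\epsilon=\lceil\log_{4/3}(1/\epsilon)\rceil$. An $\epsilon$-accurate algorithm with $r$ rounds yields an algorithm with $i_\epsilon r$ rounds, of the same width and query type, that computes ${\bf F}v$ for any given $v$ with root-mean-square error at most $5\epsilon\|v\|$.
\end{lemma}
\begin{proof}
Start from $w^0=0$. Let $w^{i+1}$ be the second component of the computed approximation of $\mathcal P(v,w^i)$, with fresh randomness each time. The second component of $\mathcal P(v,w)$ is
\[
{\bf C}v+{\bf C}(I+{\bf C}^\T{\bf C})^{-1}{\bf C}^\T(w-{\bf C}v),
\]
and the matrix multiplying $w-{\bf C}v$ has norm at most $\frac12$. So $e_i=(\E\|w^i-{\bf C}v\|^2)^{1/2}$ satisfies $e_{i+1}\le\frac12e_i+\epsilon(2\|v\|+e_i)$. It follows that $e_i\le((3/4)^i+8\epsilon)\|v\|$. Return $\frac12(v+w^{i_\epsilon})$.
\end{proof}

\begin{definition}\label{def:chain}
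A \emph{chain} of length $\ell$ and gain $\sigma$ consists of an orthogonal decomposition $\R^{J_0}=H_0\oplus\dots\oplus H_\ell$ into nonzero \emph{layers}, matrices
\[
\tau L_0=\mu I,\qquad\tau L_n=\mu I+A_n,\qquad A_n\succeq O\quad(1\le n\le N),
\]
and a nonzero vector $v=(v_n)_{n=1}^N$ with all $v_n\in H_0$, such that
\begin{itemize}
\item[{\rm(C1)}] for all $n$ and $\varphi$, the $(i,j)$ block of $\varphi(L_n)$ vanishes when $|i-j|>2$;
\item[{\rm(C2)}] $\|\Pi{\bf F}v\|\ge\sigma\|v\|$, where $\Pi$ projects onto $H_\ell$ at every time step.
\end{itemize}
The chain is \emph{caged} if {\rm(C1)} holds for every real linear combination of $L_0,\dots,L_N$ in place of $L_n$.
\end{definition}

\begin{lemma}\label{lem:hide}
Given a chain and $J\ge3P\ell^2J_0^2$, consider any algorithm for applying ${\bf F}$ in dimension $J$ that has width $P$ and $r<\ell/4$ rounds. There are matrices of contrast at most $1+\max_n\|A_n\|/\mu$ and an input $\tilde v\ne0$ for which its mean-square error is at least $\frac12\sigma^2\|\tilde v\|^2$. If the chain is caged, this also holds with averaged queries.
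\end{lemma}
\begin{proof}
Put $m=3P\ell^2J_0$. We may assume $J=J_0m$, since on further coordinates we can let all $\tau L_n$ equal $\mu I$. Let $U_1,\dots,U_\ell$ be independent Haar-distributed orthogonal $m\times m$ matrices. Set $V_0=I$, $V_j=U_j\cdots U_1$ and ${\bf U}=\bigoplus_jI_{H_j}\otimes V_j$. We use the instance
\[
\tilde L_n={\bf U}(L_n\otimes I_m){\bf U}^\T,\qquad\tilde v=v\otimes e_1.
\]
Write $x_j=V_je_1$. The part of the exact answer in the last layer is $(\Pi{\bf F}v)\otimes x_\ell$. Contracting the output with $\Pi{\bf F}v/\|\Pi{\bf F}v\|^2$ gives an estimate $\hat x$ of $x_\ell$, and the error of the output is at least $\sigma\|\tilde v\|\,\|\hat x-x_\ell\|$. It suffices to prove $\E\|\hat x-x_\ell\|^2\ge\frac12$, where the expectation includes the $U_j$. For this we may fix the random choices of the algorithm.

The $(i,j)$ block of $\varphi(\tilde L_n)$ is $\varphi(L_n)_{ij}\otimes V_iV_j^\T$, and similarly for linear combinations. By (C1), someone who knows the chain can simulate one round by two \emph{forward stages} and two \emph{backward stages}. In a forward stage each $U_j$, and in a backward stage each $U_j^\T$, is applied to at most $PJ_0$ vectors chosen before the stage. There are $4r<\ell$ stages in all.

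Let $\mathcal F$ be the information available after some stages. For each $j$ it determines the restriction $\hat U_j$ of $U_j$ to a subspace $\mathcal I_j$ of dimension at most $\ell PJ_0$, with image $\mathcal O_j$. Extend $\hat U_j$ by zero. Each answer imposes a linear condition on a single $U_j$. Hence, by the invariance of Haar measure and induction on the stages, the $U_j$ are conditionally independent given $\mathcal F$, and $U_j-\hat U_j$ is a uniformly distributed isometry from $\mathcal I_j^\perp$ onto $\mathcal O_j^\perp$. Write $\pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. The conditional mean and covariance of $x_j$ satisfy
\[
\bar x_j=\hat U_j\bar x_{j-1},\qquad
\Sigma_j=\hat U_j\Sigma_{j-1}\hat U_j^\T+\frac{\E(\|\pi_{\mathcal I_j^\perp}x_{j-1}\|^2\mid\mathcal F)}{m-\dim\mathcal I_j}\,\pi_{\mathcal O_j^\perp}.
\]
The two terms of $\Sigma_j$ have orthogonal ranges and $\Sigma_0=O$, so $\|\Sigma_j\|\le(m-\ell PJ_0)^{-1}$. For every $\mathcal F$-measurable subspace $\mathcal V$ of dimension at most $\ell PJ_0$, it follows that
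\begin{equation}\label{overlap}
\E\|\pi_{\mathcal V}x_j\|^2\le\E\|\bar x_j\|^2+\frac{\ell PJ_0}{m-\ell PJ_0}\le\E\|\bar x_j\|^2+\frac1{2\ell}.
\end{equation}

Mark quantities after the next stage by a plus sign. In a forward stage, $\mathcal I_j^+$ is $\mathcal F$-measurable and $\|\bar x_j^+\|=\|\pi_{\mathcal I_j^+}\bar x_{j-1}^+\|$. In a backward stage, $\mathcal O_j^+$ is $\mathcal F$-measurable and $\bar x_j^+=\pi_{\mathcal O_j^+}\bar x_j^+$. In either case, Jensen's inequality and \eqref{overlap} give
\[
\E\|\bar x_j^+\|^2\le\max\big\{\E\|\bar x_{j-1}\|^2,\ \E\|\bar x_j\|^2\big\}+\frac1{2\ell}.
\]
Initially $\bar x_j=0$ for $j\ge1$. After $t$ stages, therefore, $\E\|\bar x_j\|^2\le t/(2\ell)$ for all $j>t$. At the end we obtain $\E\|\hat x-x_\ell\|^2\ge1-\E\|\bar x_\ell\|^2\ge\frac12$.
\end{proof}

\subsection{Chains for an Arbitrary A-stable Scheme}
We prescribe a trajectory first and choose the matrices afterwards. For a sequence $x=(x_n)$ with $x_n=0$ for $n\le0$, put
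\begin{equation}\label{yw}
y=B_2x,\qquad w=B_1x+2\mu y.
\end{equation}
For matrices as in Definition \ref{def:chain}, $({\bf R}y)_n=w_n+A_ny_n$. We make this vanish, or nearly so, by means of the following observation. If two vectors satisfy $\langle\mathsf w,\mathsf y\rangle<0$, then
\begin{equation}\label{rankone}
A=\frac{\mathsf w\mathsf w^\T}{|\langle\mathsf w,\mathsf y\rangle|}\quad\text{satisfies}\quad A\succeq O,\quad\mathsf w+A\mathsf y=0,\quad\|A\|=\frac{\|\mathsf w\|^2}{|\langle\mathsf w,\mathsf y\rangle|}.
\end{equation}
The type of the scheme enters only through the next lemma.

\begin{lemma}\label{lem:freq}
Let $1<\Lambda\le\D$. There are $\zeta,\xi\in\mathbb C$ with $|\zeta|=1$ such that $\xi_i=\beta_i(\zeta)\xi$, $i=1,2$, satisfy
\[
|\xi_1|=\mu\Lambda,\quad|\xi_2|\le C,\quad|\re(\xi_1\bar\xi_2)|\le C\mu,\quad\frac{1+|\xi|}{N}\le C\min\Big\{\mu,\frac1\Lambda\Big\}.
\]
The argument of $\xi$ may be chosen freely.
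\end{lemma}
\begin{proof}
We choose $\zeta$ and put $|\xi|=\mu\Lambda/|\beta_1(\zeta)|$. Note that $1/N\le\min\{\mu,1/\Lambda\}$, and that $\re(\xi_1\bar\xi_2)=|\xi_2|^2\re\delta(\zeta)$ unless $\zeta$ is a pole.

{\bf Type I.} Let $\zeta$ be a pole of $\delta$. Then $\xi_2=0$ and $|\xi|\le C\mu\Lambda$. The last inequality follows from $\Lambda\le N$ and $\Lambda^2\le N/\mu$.

{\bf Type II.} Let $\delta(\zeta)$ be nonzero and imaginary. Then $|\xi|\le C\mu\Lambda\le C$ and $\re(\xi_1\bar\xi_2)=0$.

{\bf Type III.} Here $\mu<1$. Let $\re\delta$ vanish to order $2s$ at the point $\zeta_0$ of the unit circle. The zero of $\delta$ at $\zeta_0$ is simple, because near a multiple zero $\re\delta$ would take negative values inside the disc. Take $\zeta=\zeta_0e^{\ii\omega}$ with $\omega=c\mu^{1/(2s)}$ and $c$ small. Then $|\xi|\le C\mu\Lambda/\omega\le C$ and $0\le\re\delta(\zeta)\le C\mu$.
\end{proof}

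\begin{lemma}\label{lem:chain}
There are constants $\Lambda_0,C_0>1$, depending only on the scheme, such that for every $\Lambda$ with $\Lambda_0\le\Lambda\le\D$ there is a chain with
\begin{equation}\label{chainbounds}
\ell\ge\frac{\Lambda}{C_0},\quad\sigma\ge\frac1{C_0},\quad J_0\le C_0\Lambda,\quad1+\max_n\frac{\|A_n\|}{\mu}\le C_0\Lambda^2.
\end{equation}
\end{lemma}
\begin{proof}
The trajectory superposes a slow mode and the mode from Lemma \ref{lem:freq}. Their interference makes each site absorb and release energy in turn, in opposite phase to its neighbours. The matrices $A_n$ pass the released energy to the right.

\emph{Step 1: the trajectory.} The integer $\ell\le\Lambda/2$ is chosen below. Attach to each site $j\in\mathbb Z$, $|j|<2\ell$, a copy of $\mathbb C\cong\R^2$ with inner product $\re(a\bar b)$. The sites $j\le0$ form $H_0$, the sites $j\ge\ell$ form $H_\ell$, and each remaining site $j$ forms $H_j$. Put
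\[
x_{n,j}=\psi_j\chi_n\big(1+(-1)^j\xi\zeta^{-n}\big),\qquad\psi_j=1-\frac{|j|}{2\ell},\qquad\chi_n=\frac{\max\{n,0\}}{N}.
\]
Adjacent values of $\psi$ differ by a factor of at most two. Since $|\chi_{n-i}-\chi_n|\le k/N$ for $0\le i\le k$, Lemma \ref{lem:freq} and \eqref{yw} give
\begin{equation}\label{expand}
\begin{aligned}
y_{n,j}&=\psi_j\big[\chi_n(1+(-1)^j\xi_2\zeta^{-n})+O(1/\Lambda)\big],\\
w_{n,j}&=\psi_j\big[(-1)^j\chi_n\xi_1\zeta^{-n}+O(\mu)\big].
\end{aligned}
\end{equation}
Call $n$ \emph{early} if $\chi_n\le C_2/\Lambda$. For a pair of sites $(j,j+1)$, write $\mathsf y=(y_{n,j},y_{n,j+1})$ and $\mathsf w=(w_{n,j},w_{n,j+1})$. By \eqref{expand}, $y_{n,j}/\psi_j+y_{n,j+1}/\psi_{j+1}=2\chi_n+O(1/\Lambda)$. We can thus fix $C_2\ge1$ so that, whenever $n$ is not early,
\begin{equation}\label{pairsize}
c\chi_n\psi_j\le\|\mathsf y\|\le C\chi_n\psi_j,\qquad\|\mathsf w\|\le C\mu\Lambda\chi_n\psi_j.
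\end{equation}
Let $\phi_n=\arg(\xi_1\zeta^{-n})$. For such $n$, multiplying out \eqref{expand} and using the bound on $\re(\xi_1\bar\xi_2)$ yields
\begin{equation}\label{sitepower}
\langle w_{n,j},y_{n,j}\rangle=\mu\chi_n\psi_j^2\big[(-1)^j\Lambda\chi_n\cos\phi_n+O(1)\big].
\end{equation}

\emph{Step 2: the matrices.} For early $n$ put $A_n=O$. For any other $n$, select a parity of $j$ for which $(-1)^j\cos\phi_n\le0$, and group the sites into the pairs $(j,j+1)$ with $j$ of this parity. One end site is left over. We have $\psi_j^2-\psi_{j+1}^2\ge\psi_j/(2\ell)$ for $j\ge0$, and $|\psi_j^2-\psi_{j+1}^2|\le2\psi_j/\ell$ for all $j$. Hence \eqref{sitepower} gives, for each pair,
\begin{equation}\label{pairpower}
\frac{\langle\mathsf w,\mathsf y\rangle}{\mu\chi_n\psi_j}\le
\begin{cases}
C_3-\dfrac{\Lambda}{2\ell}\,\chi_n|\cos\phi_n|,&j\ge0,\\[2mm]
C_3+2\Lambda/\ell,&j<0,
\end{cases}
\end{equation}
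where $C_3$ does not depend on $\ell$.

Let $0<\eta<\frac12$ and take $\ell=\lfloor\eta^2\Lambda/(2C_3+2)\rfloor$. Take $\Lambda_0$ so large that $\ell\ge\eta^{-5}$ and $C_2/\Lambda_0<\eta$. The constants below do not depend on $\eta$. Call $n$ \emph{good} if $\chi_n\ge\eta$ and $|\cos\phi_n|\ge\eta$. For a uniformly distributed argument of $\xi$, the event $|\cos\phi_n|<\eta$ has probability at most $\eta$. So we can choose this argument such that at most $2\eta N$ indices are not good.

For each pair let $\mathsf b=t\mathsf y/\|\mathsf y\|$, where $t\ge0$ is the least number with
\[
\langle\mathsf w-\mathsf b,\mathsf y\rangle\le-\mu\chi_n\psi_j.
\]
By \eqref{pairsize} and \eqref{pairpower},
\begin{equation}\label{tbounds}
t=0\ \ (j\ge0,\ n\text{ good}),\qquad t\le C\mu\ \ (j\ge0),\qquad t\le C\mu\eta^{-2}\ \ (j<0).
\end{equation}
Define the block of $A_n$ on this pair by \eqref{rankone} with $\mathsf w-\mathsf b$ in place of $\mathsf w$, and let $A_n$ vanish on the leftover site. Every $\varphi(L_n)$ is block diagonal with respect to the pairs, which proves (C1). Since $\chi_n\psi_j\ge\Lambda^{-2}$, each block has norm at most
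\[
\frac{2\|\mathsf w\|^2+2t^2}{\mu\chi_n\psi_j}\le C\eta^{-4}\mu\Lambda^2.
\]

\emph{Step 3: the gain.} The vector $b={\bf R}y$ equals $\mathsf b$ on each pair. At early times its entries are $w_{n,j}=O(\mu)$. At a leftover site they are $O(\mu\Lambda/\ell)=O(\mu\eta^{-2})$. Write $b=v+b'$, where $v$ is the part on $H_0$. Then \eqref{tbounds} gives
\[
\|v\|^2\le C\eta^{-4}\mu^2N\ell,\qquad\|b'\|^2\le C\mu^2(\eta N\ell+\eta^{-4}N)\le C\eta\mu^2N\ell.
\]
Summing \eqref{pairsize} over $\chi_n\ge\frac12$ and over disjoint pairs with $\ell\le j\le3\ell/2$ gives $\|\Pi y\|^2\ge cN\ell$. Since ${\bf F}v=\mu y-{\bf F}b'$ and $\|{\bf F}\|\le1$,
\[
\|\Pi{\bf F}v\|\ge(c-C\sqrt\eta)\,\mu\sqrt{N\ell}.
\]
Fixing $\eta$ sufficiently small proves that $v\ne0$ and that (C2) and \eqref{chainbounds} hold.
\end{proof}

The preceding lemmas combine into the lower bound.

\begin{theorem}\label{thm:lower}
For every scheme satisfying \eqref{astable} there are constants $c,C,\epsilon_0>0$ with the following property. Let $N,P\ge1$, $0<\gamma\le T^2$, $1\le\kappa\le\infty$ and $J\ge CPN^4$. Then every $\epsilon_0$-accurate algorithm of width $P$, deterministic or randomized, uses at least $\lfloor c\,\D_\kappa\rfloor$ rounds of queries in the worst case.
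\end{theorem}
\begin{proof}
Put $\Lambda=\D_\kappa/\sqrt{C_0}$ and $\epsilon_0=1/(10C_0)$. If $\Lambda<\Lambda_0$, the claim is empty for small $c$. Otherwise take the chain of Lemma \ref{lem:chain}. Its contrast is at most $C_0\Lambda^2\le\kappa$, and $3P\ell^2J_0^2\le CPN^4$. By Lemma \ref{lem:reduce}, an $\epsilon_0$-accurate algorithm with $r$ rounds applies ${\bf F}$ in $i_{\epsilon_0}r$ rounds with relative mean-square error at most $25\epsilon_0^2<\frac12\sigma^2$. Lemma \ref{lem:hide} forces $i_{\epsilon_0}r\ge\ell/4\ge\Lambda/(4C_0)$.
\end{proof}

\begin{remark}
{\rm A second-order scheme has $\delta(e^{-t})=t+O(t^3)$ and hence $\re\delta(e^{\ii\theta})=O(\theta^4)$. Whatever its type, $\D\ge M^{3/4}$. Thus no A-stable second-order multistep scheme needs asymptotically fewer rounds than BDF2. For Crank--Nicolson, $\D=\max\{1,N(\gamma/T^2)^{1/4}\}$. With $\kappa=\infty$, a bounded number of rounds is therefore possible if and only if $\gamma=O(\tau^4/T^2)$.}
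\end{remark}

\subsection{Solves with Time-Averaged Matrices}
The chains of Lemma \ref{lem:chain} need not be caged, because a sum of matrices with both pairings connects all sites. To treat averaged queries, we give each connection a twin so that the two cancel in every linear combination.

Let $\ell$ be even. Take orthonormal vectors $e_0,\dots,e_\ell$ and, for each odd $j$, one more vector $e_j'$. Put $H_j=\spn\{e_j\}$ for even $j$ and $H_j=\spn\{e_j,e_j'\}$ for odd $j$. For odd $j$, call $H_{j-1}\oplus H_j\oplus H_{j+1}$ the $j$th \emph{cell}. Let $W_j$ be the skew-symmetric matrix that vanishes off this cell and acts on it by
\[
e_{j-1}\mapsto e_{j+1}\mapsto-e_{j-1},\qquad e_j\mapsto e_j'\mapsto-e_j.
\]
If $A\succeq O$ is supported on one of the two planes $\spn\{e_j,e_{j\pm1}\}$, we call $A+W_jAW_j^\T$ its \emph{double}. The added term is supported on the orthogonal plane $\spn\{e_j',e_{j\mp1}\}$. So the double is positive semi-definite, has the same norm as $A$, and agrees with $A$ on the original plane. It also commutes with $W_j$.

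\begin{lemma}\label{lem:cage}
Let $Z$ be a real linear combination of the identity and of doubles. For every $\varphi$, the $(i,j)$ block of $\varphi(Z)$ vanishes when $|i-j|>2$.
\end{lemma}
\begin{proof}
Write $Z=c_0I+\sum_{j\ {\rm odd}}Z_j$, where $Z_j$ is symmetric, is supported on the $j$th cell and commutes with $W_j$. For non-real $\lambda$, eliminate the odd layers from $Z-\lambda I$. Each odd layer lies in only one cell. The Schur complement is therefore $(c_0-\lambda)I+\sum_jS_j$, with $S_j$ a complex symmetric matrix on $\spn\{e_{j-1},e_{j+1}\}$. As $W_j$ preserves both this plane and $H_j$, the matrix $S_j$ commutes with the quarter turn of the plane. A symmetric $2\times2$ matrix with this property is a multiple of the identity. Hence the Schur complement is diagonal, and the block inversion formula shows that $(Z-\lambda I)^{-1}$ has the asserted zero blocks. The spectral projections of $Z$ are, up to sign, residues of this resolvent, and $\varphi(Z)$ is a linear combination of them.
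\end{proof}

\begin{lemma}\label{lem:caged}
Let the scheme be Crank--Nicolson, or a scheme of type III for which $\re\delta(e^{\ii\theta})$ has a zero of the highest order $2s$ at $\theta=0$. Then Lemma \ref{lem:chain} holds with caged chains.
\end{lemma}
\begin{proof}
Put $\ell=2\lfloor c_1\Lambda\rfloor$ with a small constant $c_1$, and use the layers above. Fix a smooth function $\vartheta$ that equals $0$ on $(-\infty,\frac13]$ and $\frac\pi2$ on $[\frac23,\infty)$. Define a curve of unit vectors by
\[
q(t)=\cos\vartheta(t-j)\,e_j+\sin\vartheta(t-j)\,e_{j+1},\qquad j\le t\le j+1,\quad0\le j<\ell,
\]
with $q=e_0$ for $t\le0$ and $q=e_\ell$ for $t\ge\ell$. Its derivatives are bounded independently of $\ell$. On any interval of length $\frac13$ it stays in a single plane $\spn\{e_j,e_{j+1}\}$.

The trajectories below follow $q$ so slowly that $y_n$ and $w_n$ lie in one such plane. Each $A_n$ is either zero or the double of the matrix \eqref{rankone} for $(w_n,y_n)$. In the latter case we say that $A_n$ is \emph{fitted}, and then $({\bf R}y)_n=0$. Lemma \ref{lem:cage} gives (C1) for all linear combinations. We take $v={\bf R}y$, so that ${\bf F}v=\mu y$.

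{\bf Case (i):} $\Lambda\le M$. This includes all type III schemes. Put $m=\lfloor M/3\rfloor$ and $\omega=\ell/m$. For small $c_1$ and large $\Lambda_0$ we have $\omega\le12c_1\mu\Lambda\le1/(3k)$, and for type III also $\omega^{2s}\le\mu$.

We first find a curve $X=(1+O(\omega))q$ with bounded derivatives, equal to $q$ wherever $q$ is locally constant, whose samples $X_n=X(\omega(n-m))$ satisfy
\begin{equation}\label{lossless}
\langle(B_1X)_n,(B_2X)_n\rangle=O(\mu),\qquad n>k.
\end{equation}
For Crank--Nicolson the left side is $\frac12(\|X_n\|^2-\|X_{n-1}\|^2)$, so $X=q$ will do. For type III we use a modified energy, in the manner of backward error analysis \cite{HLW}. Let
\[
\Gamma(a,b)=\tfrac12\big[\beta_1(e^{-a})\beta_2(e^{-b})+\beta_1(e^{-b})\beta_2(e^{-a})\big].
\]
Then $\Gamma(\ii\theta,-\ii\theta)=|\beta_2(e^{\ii\theta})|^2\re\delta(e^{\ii\theta})=O(\theta^{2s})$. So the Taylor polynomial of $\Gamma$ of degree $2s-1$ vanishes on $a+b=0$. It can be written as $(a+b)\sum_{i,j}E_{ij}a^ib^j$, and $E_{00}=\frac12$ by \eqref{astable}. By Taylor's theorem, the left side of \eqref{lossless} equals
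\[
\omega\frac{d}{dt}\mathcal E[X]+O(\omega^{2s}),\qquad\mathcal E[X]=\sum_{i,j}E_{ij}\,\omega^{i+j}\langle X^{(i)},X^{(j)}\rangle.
\]
Insert $X=(1+\sum_{i=1}^{2s-2}\omega^i\nu_i(t))\,q$. For $1\le i\le2s-2$, the coefficient of $\omega^i$ in $\mathcal E[X]$ is $\nu_i$ plus an expression in $q,\nu_1,\dots,\nu_{i-1}$ and their derivatives. Choose the $\nu_i$ successively so that these coefficients vanish. They have bounded derivatives and are zero where $q$ is locally constant. Then $\frac{d}{dt}\mathcal E[X]=O(\omega^{2s-1})$, which proves \eqref{lossless}.

Now let $\lambda\ge1$ be a constant with $\lambda\mu\le1$, and put
\[
x_n=\chi_nX_n,\qquad\chi_n=\min\{n/m,1\}\,e^{-\lambda\mu n}\qquad(n\ge0).
\]
For $n\ge m+k$, the relations $\beta_1(1)=0$ and $-\beta_1'(1)=\beta_2(1)=1$ give $(B_1X)_n=O(\omega)$, $(B_2X)_n=X_n+O(\omega)$ and
\begin{align*}
(B_1x)_n&=\chi_n\big[(B_1X)_n-\lambda\mu X_n+O(\lambda\mu(\omega+\lambda\mu))\big],\\
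y_n&=\chi_n\big[(B_2X)_n+O(\lambda\mu)\big].
\end{align*}
Together with \eqref{lossless}, this yields
\[
\langle w_n,y_n\rangle=\mu\chi_n^2\big[O(1)-\lambda(1+O(\omega+\lambda\mu))\big].
\]
Choose $c_1$ small, then $\lambda$ large, and then $\Lambda_0$ large, noting that $\mu\le1/\Lambda_0$. We obtain $\langle w_n,y_n\rangle\le-\mu\chi_n^2$ and $\|y_n\|\ge\chi_n/2$. Let $A_n$ be fitted for these $n$. Since $\|w_n\|\le C\mu\Lambda\chi_n$, we have $\|A_n\|\le C\mu\Lambda^2$.

For $n<m+k$ put $A_n=O$. There $v_n=w_n\in H_0$ and $\|v_n\|\le C\mu$, so $\|v\|^2\le C\mu$. For $2m\le n\le3m\le N$ we have $y_n\in H_\ell$ and $\|y_n\|\ge e^{-\lambda}/2$. Hence $\mu^2\|\Pi y\|^2\ge c\mu\ge c\|v\|^2$.

{\bf Case (ii):} Crank--Nicolson with $M<\Lambda\le\sqrt{MN}$. Now $y_n=\frac12(x_n+x_{n-1})$ and
\begin{equation}\label{cnenergy}
\langle w_n,y_n\rangle=\tfrac12\big(\|x_n\|^2-\|x_{n-1}\|^2\big)+2\mu\|y_n\|^2.
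\end{equation}
We transport the signal with alternating sign, which makes the last term small. Put $m=\lfloor\mu\Lambda^2/3\rfloor\le N/3$ and $\bar M=\max\{M,\mu\}$. For large $\Lambda_0$ we have $m\ge\mu\Lambda^2/6\ge\bar M/6$. Thus $m_1=\min\{m,\lceil\bar M\rceil\}$ lies between $\bar M/6$ and $2\bar M$.

For $0\le n\le m_1$ put $x_n=\varsigma^{\,n-m_1}(n/m_1)e_0$, where $\varsigma=1$ if $\mu\le1$ and $\varsigma=-1$ otherwise, and take $A_n=O$. Then $v_n=w_n\in H_0$ and $\|v_n\|\le C\min\{\mu,1\}$. All later $v_n$ will be zero, so $\|v\|^2\le C\mu$.

For $n=m_1+i$ with $1\le i\le m$, put
\[
x_n=(-1)^ie^{-i/m}q(\ell i/m).
\]
Since $\mu\Lambda>1$, the parameter step is $\ell/m\le12c_1\le\frac13$. We have $\|y_n\|\le C\ell/m$ and $\mu\ell^2/m\le24c_1^2$, and therefore $\|w_n\|\le C$. For small $c_1$, \eqref{cnenergy} gives
\[
\langle w_n,y_n\rangle\le-\frac{e^{-2}}{m}+\frac{C\mu\ell^2}{m^2}\le-\frac{e^{-2}}{2m}.
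\]
Let $A_n$ be fitted. Then $\|A_n\|\le Cm\le C\mu\Lambda^2$.

For the remaining indices, of which there are at least $m$, put $A_n=O$ and $x_n=\frac{1-\mu}{1+\mu}x_{n-1}\in H_\ell$. Then $w_n=0$. Summing \eqref{cnenergy} and using $|\frac{1-\mu}{1+\mu}|\le e^{-2/\bar M}$, we find
\[
2\mu\|\Pi y\|^2\ge\tfrac12e^{-2}\big(1-e^{-4m/\bar M}\big)\ge c.
\]
Again $\mu^2\|\Pi y\|^2\ge c\|v\|^2$. So (C2) and \eqref{chainbounds} hold in both cases.
\end{proof}

\begin{theorem}\label{thm:avg}
For the schemes of Lemma \ref{lem:caged}, which include Crank--Nicolson, backward Euler and BDF2, there are constants $c,C,\epsilon_0>0$ with the following property. If $N,P\ge1$, $0<\gamma\le T^2$, $1\le\kappa\le\infty$ and $J\ge CPN^4$, then every $\epsilon_0$-accurate algorithm of width $P$ uses at least $\lfloor c\,\D_\kappa\rfloor$ rounds in the worst case, even if it is randomized and makes averaged queries.
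\end{theorem}
\begin{proof}
Repeat the proof of Theorem \ref{thm:lower} with the caged chains of Lemma \ref{lem:caged}.
\end{proof}

\begin{remark}
{\rm An approximate solution $\hat p$ of \eqref{schur} gives $\|\hat y-y\|^2+\gamma\|\hat u-u\|^2=(\hat p-p)^\T{\bf K}(\hat p-p)$. Comparison with the feasible point $(0,-f)$ gives $p^\T{\bf K}p\le\|g\|^2+\gamma\|f\|^2$. So a bounded number of conjugate gradient steps is $\epsilon_0$-accurate whenever the preconditioned spectrum lies in a fixed interval, such as the interval $[\frac38,\frac32]$ of \cite{LW}. Under the assumptions of Theorem \ref{thm:avg}, any black-box preconditioner with this property needs $\Omega(\D_\kappa)$ rounds for its setup or for each application.}
\end{remark}

\section{An Example on a Finite Difference Grid}\label{sec:grid}
The matrices in Section \ref{sec:lower} are not discretized diffusion operators. We now show that, for the Crank--Nicolson state equation, the obstruction occurs for the seven-point scheme with a bounded coefficient and $\tau=h$.

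Let $\Omega=(0,1)^3$, $T=1$ and $h=\tau=1/N$, where $N\ge6$ is divisible by $3$. Choose consecutive interior horizontal grid planes $l=0,\dots,N/3$, and a vertical grid line at distance at least $2h$ from the lateral boundary. In plane $l$, label the eight grid points surrounding this line cyclically by $(i,l)$, $i\in\mathbb Z_8$. Consider the following sets of grid edges:
\begin{align*}
\mathcal E_1&=\{(i,l)\text{--}(i+1,l):\ i\text{ even}\},\\
\mathcal E_2&=\{(i,l)\text{--}(i+1,l):\ i\text{ odd}\},\\
\mathcal E_3&=\{(i,l)\text{--}(i,l+1):\ i\equiv2l+2\ ({\rm mod}\ 4),\ l<N/3\}.
\end{align*}
The edges within each set are disjoint. At a step $n\equiv j\pmod3$, let $a=4$ at the midpoints of the edges in $\mathcal E_j$, and $a=0$ at all other midpoints. Then $L_n=4h^{-2}(I-\pi_j)$, where the permutation matrix $\pi_j$ exchanges the ends of each edge in $\mathcal E_j$. Let $o_{i,l}$ be the grid function with value $1$ at $(i,l)$, value $-1$ at $(i+4,l)$ and zero elsewhere. Consider
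\begin{equation}\label{cnstate}
\big(I+\tfrac\tau2L_n\big)x_n=\big(I-\tfrac\tau2L_n\big)x_{n-1},\qquad x_0=o_{0,0}.
\end{equation}

\begin{proposition}\label{prop:grid}
Suppose that a method for \eqref{cnstate} makes any number of averaged queries per round. Suppose also that each vector it submits, and its output $\hat x_N$, is a linear combination of $x_0$ and answers from earlier rounds. If it uses fewer than $N/3$ rounds, then $\|\hat x_N-x_N\|\ge\frac12\|x_0\|$.
\end{proposition}
\begin{proof}
The propagator of one step is a contraction. It equals $1$ on the eigenspace of $\pi_j$ for $1$, and $(1-4N)/(1+4N)$ on the eigenspace for $-1$. So it differs from $\pi_j$ by less than $1/(2N)$. Since $\pi_3\pi_2\pi_1o_{2l,l}=o_{2l+2,l+1}$, we get $\|x_N-o_{2N/3,N/3}\|\le\frac12\|x_0\|$. The part of $x_N$ in the top plane thus has norm at least $\frac12\|x_0\|$.

Let $\mathcal V$ be the span of all $o_{i,l}$. It is invariant under the three permutations. A linear combination of $I$ and the $L_n$ has the form $Z=c_0I+H+c_3(I-\pi_3)$ with $H=c_1\pi_1+c_2\pi_2$. Because
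\[
(\pi_1\pi_2+\pi_2\pi_1)o_{i,l}=o_{i+2,l}+o_{i-2,l}=0,
\]
we have $H^2=(c_1^2+c_2^2)I$ on $\mathcal V$. Moreover, $H$ reverses the parity of $i$, and $I-\pi_3$ annihilates $o_{i,l}$ for odd $i$. If $(c_1,c_2)\ne0$, it follows that $\mathcal V$ is the direct sum of the $Z$-invariant spaces
\[
\spn\{o_{2l+2,l},\ Ho_{2l+2,l},\ o_{2l+2,l+1},\ Ho_{2l+2,l+1}\},\qquad-1\le l\le N/3,
\]
where vectors outside the chosen planes are omitted. So $\varphi(Z)$ extends the support of a vector in $\mathcal V$ by at most one plane. The same is evident if $c_1=c_2=0$. After fewer than $N/3$ rounds, $\hat x_N$ therefore vanishes in the top plane.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For $\gamma\le T^2$, a small fixed accuracy and a sufficiently large spatial dimension, the worst-case number of rounds of black-box spatial solves for \eqref{docp} is of order $\min\{\sqrt\kappa,\D\}$ for every A-stable multistep scheme. The bounded round count of \cite{LW} is the case $\kappa=1$. It persists for bounded contrast, and beyond that the boundary locus of the scheme sets the limit. For Crank--Nicolson, backward Euler and BDF2, time averaging does not lower this limit.

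The lower bounds concern rapidly varying operators, and they do not apply to methods that use the entries of the $L_n$, such as space-time multigrid. The solver of Section \ref{sec:solver} is optimal in rounds, but it performs about $\D_\kappa$ times as many spatial solves as sequential substitution, and it has not been tested numerically here. We have not determined the best trade-off between rounds and total work, the sharp dependence on $\epsilon$, or the value of averaged queries for schemes outside Lemma \ref{lem:caged}.

\end{document}
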